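# AN OPTIMAL COMPONENTWISE ITERATION FOR SYMMETRIZABLE RICCATI-TYPE EQUATIONS NEAR AND IN THE CRITICAL CASE

Claude

*Autonomous unpublished manuscript*

*In this paper, we determine, up to absolute constants, how many matrix–vector products componentwise methods need to compute the minimal positive solution of $w=e+w\circ(Sw)$, where $S$ is nonnegative and symmetrizable. This class contains the vector form of the Riccati equation of transport theory. Assume that the equation remains solvable when $S$ is replaced by $S/(1-\tau)$ for a given $\tau\in[0,1/4]$; the value $\tau=0$ admits the critical case. A hybrid of continuation and accelerated splitting attains a weighted mean relative error $\varepsilon$ with $O((\tau+\varepsilon^2)^{-1/4}\log(2+\tau/\varepsilon^2))$ products, independently of the dimension and of $S$. No componentwise method has a better order over this class. If the output must lie below the solution, the optimal exponent is $-1/2$ instead of $-1/4$, and the nonlinear block Jacobi and Gauss–Seidel iterations attain it.*

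## 1. Introduction

A model of particle transport leads to the nonsymmetric algebraic Riccati equation (NARE)

$$XCX-AX-XD+B=0 \tag{1}$$

with $A=\operatorname{diag}(\delta)-eq^T$, $B=ee^T$, $C=qq^T$ and $D=\operatorname{diag}(\gamma)-qe^T$. Here $e$ is the vector of ones and

$$\delta_i=\frac1{c\omega_i(1+\alpha)},\qquad \gamma_i=\frac1{c\omega_i(1-\alpha)},\qquad q_i=\frac{c_i}{2\omega_i},\qquad i=1,\dots,n,$$

where $0\le\alpha<1$, $0<c\le1$, the nodes $\omega_i$ lie in $(0,1)$, and the weights $c_i>0$ sum to one.

The minimal positive solution exists [13]. It equals $X^*=T\circ(uv^T)$, where $T_{ij}=1/(\delta_i+\gamma_j)$ and $(u,v)$ is the minimal positive solution of

$$u=e+u\circ(Pv),\quad v=e+v\circ(Qu),\qquad P=T\operatorname{diag}(q),\quad Q=T^T\operatorname{diag}(q); \tag{2}$$

see [14]. For any nonnegative matrix $T$, system (2) is an instance of

$$w=e+w\circ(Sw),\qquad w\in\mathbb R^N, \tag{3}$$

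where $S\ge0$ is symmetrizable:

$$\pi_iS_{ij}=\pi_jS_{ji},\qquad \pi_i>0,\qquad \sum_i\pi_i=1. \tag{4}$$

Indeed, take $w=(u,v)$, $S=\begin{bmatrix}0&P\\Q&0\end{bmatrix}$, and $\pi$ proportional to $(q,q)$. Other instances are the discretized Chandrasekhar $H$-equation and, after scaling, the vector Dyson equation of random matrix theory at real points beyond the spectral edge [1].

Let $w^*$ be the minimal positive solution of (3). The equation is *critical* if its Jacobian at $w^*$ is singular. For $0\le\tau\le1/4$, let $\mathcal C_\tau$ be the class of equations (3)–(4), of any dimension, that still have a positive solution when $S$ is replaced by $S/(1-\tau)$. Thus $\mathcal C_0$ contains all solvable equations, including the critical ones. For NARE (1), the matrix $S$ is proportional to $c$, so one may take $\tau=\min\{1-c,1/4\}$.

The cheapest known iterations use $S$ only through products with vectors. Bai, Gao and Lu [4] introduced the nonlinear block Jacobi (NBJ) iteration

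$$w^{(k+1)}=e/(e-Sw^{(k)}),\qquad w^{(0)}=0, \tag{5}$$

and its Gauss–Seidel variant (NBGS), which uses the new $u$ when updating $v$. Both increase to $w^*$. Their convergence becomes sublinear in the critical case; asymptotic rates are given by Guo and Lin [10]. Yu, Dong, Wen and Chen [21], whose paper is our starting point, address this by switching from NBGS to Newton's method and then to a double Newton step.

Other remedies include structured Newton steps and shifts [5, 12], explicit formulas based on the Cauchy form of $T$ [15], and a Perron iteration for equations with a known nonminimal solution [16]. These require linear solves, eigenvalue computations or additional structure. They do not tell us how much of the slowdown is unavoidable when every step is as cheap as an NBGS sweep.

To make this question precise, we call a computation *componentwise with $k$ products* if it forms vectors $x^{(1)},\dots,x^{(k+1)}$ by

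$$x^{(j)}_i=f_j\big(\ell_i,(Sx^{(1)})_i,\dots,(Sx^{(j-1)})_i\big) \tag{6}$$

and outputs $x^{(k+1)}$. The label $\ell_i$ consists of $\pi_i$ and, for (2), the block containing $i$. The functions $f_j$ are arbitrary and may depend on the entire equation, so inner products, norms and tuned parameters are free. The model is akin to that of [7]. It includes NBJ, NBGS, their relaxed versions, Anderson acceleration and unpreconditioned Newton–Krylov methods, all started from constant vectors.

We measure the error by

$$\operatorname{err}(x)=\Big(\sum_i\pi_i\,|x_i/w_i^*-1|^3\Big)^{1/3}.$$

Let $K(\varepsilon,\tau)$ be the least $k\ge1$ such that every equation in $\mathcal C_\tau$ admits a computation (6) with error at most $\varepsilon$. Define $K_\le(\varepsilon,\tau)$ in the same way, but require the output to be at most $w^*$ in every component. We prove that, for $0<\varepsilon\le1$ and $0\le\tau\le1/4$,

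$$K(\varepsilon,\tau)\asymp(\tau+\varepsilon^2)^{-1/4}\log(2+\tau/\varepsilon^2), \tag{7}$$

$$K_\le(\varepsilon,\tau)\asymp(\tau+\varepsilon^2)^{-1/2}\log(2+\tau/\varepsilon^2). \tag{8}$$

One explicit algorithm attains (7), while NBJ and NBGS attain (8). On $\mathcal C_0$, therefore, the best worst-case error after $k$ products has order $k^{-2}$, and the best error from below has order $k^{-1}$. The lower bounds concern the whole class, not the particular Cauchy matrix of (1).

The square-root gain resembles Nesterov's acceleration [17], but there is an obstacle to applying that theory. Equation (3) is the stationarity condition of

$$\sum_i\pi_i\big(w_i-\log w_i-\tfrac12w_i(Sw)_i\big).$$

This function is convex on the unknown box $0<w\le w^*$, but in the critical case $w^*$ is not even a local minimizer. Restarted convex methods [19] would need the box, and nonconvex methods [6] find approximate stationary points without selecting the minimal one. Moreover, (8) shows that a dimension-independent acceleration must sometimes overshoot $w^*$. Our proof allows overshoot and controls it in a weighted $\ell^3$ norm.

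Several ingredients are borrowed. The inner recursion is the form of Nesterov's method found in [3, 20]. Our penalty is a componentwise, one-sided relative of cubic regularization [18], and the treatment of the missing convexity was suggested by work on approximate gradients [9]. The matrix $F_w$ below, the bound $\|F_w\|\le1$ at a minimal solution, and the Stieltjes representation are standard for the Dyson equation [1]. The lower bounds combine chain examples [17] with the indistinguishability argument for anonymous networks [2].

Section 2 analyzes the inner iteration. Section 3 combines it with continuation and proves the upper bound in (7). Section 4 constructs worst-case examples and completes the proofs of (7) and (8).

**Notations.** The Hadamard product is denoted by $\circ$. Quotients, powers, scalar functions and inequalities of vectors are componentwise, and $x_+=\max(x,0)$. We put

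$$\langle x,y\rangle=\sum_i\pi_ix_iy_i,\qquad \|x\|_p=\Big(\sum_i\pi_i|x_i|^p\Big)^{1/p}.$$

These norms increase with $p$. For $w>0$, the matrix $F_w=\operatorname{diag}(w)S\operatorname{diag}(w)$ is nonnegative and self-adjoint for this inner product. The constants implied by $O$ and $\asymp$ are absolute.

## 2. The accelerated nonlinear splitting iteration

In this section we introduce a penalized correction equation and an iteration for it. Put

$$a=\sqrt{1-\tau},\qquad R(w)=e/w+Sw-ae,$$

so that (3) reads $R(w)=(1-a)e$. Direct substitution gives, for $w>0$ and $h>-e$,

$$w\circ R(w\circ(e+h))=w\circ R(w)-\frac h{e+h}+F_wh. \tag{9}$$

Define an increasing bijection $\chi:(-1,\infty)\to\mathbb R$ by

$$\chi(h)=h^2\quad(h\ge0),\qquad \chi(h)=-\frac{h^2}{1+h}\quad(-1<h<0).$$

Since $\chi'(h)\ge2|h|$, we have

$$(\chi(g)-\chi(h))(g-h)\ge\tfrac12|g-h|^3. \tag{10}$$

Fix $w>0$ and a scalar $s$, and write $F=F_w$ and $b=w\circ(R(w)-se)$. The correction equation is

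$$G(h):=h+\chi(h)-Fh-b=0,\qquad h>-e. \tag{11}$$

By (9),

$$G(h)=\phi(h)-w\circ\big(R(w\circ(e+h))-se\big), \tag{12}$$

where $\phi(h)=\chi(h)+h^2/(e+h)$ satisfies $0\le\phi(h)\le2(h_+)^2$. Thus (11) is the equation $R=se$ with a penalty for moving above $w$.

The map $G$ is the gradient, for our inner product, of a function that tends to $+\infty$ at infinity and at the boundary of $(-1,\infty)^N$. Hence (11) has a solution. We fix any solution $h^\circ$; uniqueness will not be needed.

**Algorithm 2.1.** The inputs are $w>0$, $s$, $\mu\in(0,1]$ and an integer $j\ge0$.

1. Form $b$, and set $h=0$ and $k_0=\lceil4/\sqrt\mu\rceil$.
2. Repeat the following cycle $3j+1$ times. Set $x^{(0)}=z^{(0)}=h$. For $k=1,\dots,k_0$, determine $y^{(k)},z^{(k)},x^{(k)}$ from
$$y^{(k)}=\frac{(k-1)x^{(k-1)}+2z^{(k-1)}}{k+1},$$
$$\frac4k\big(z^{(k)}-z^{(k-1)}\big)+\mu z^{(k)}+\chi(z^{(k)})=b+Fy^{(k)}-(1-\mu)y^{(k)},$$
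$$x^{(k)}=\frac{(k-1)x^{(k-1)}+2z^{(k)}}{k+1}.$$
End the cycle by setting $h=x^{(k_0)}$.
3. Return $h$.

Each component of $z^{(k)}$ is uniquely determined in $(-1,\infty)$ and is found from a scalar quadratic equation. Consequently all iterates exceed $-e$. One step costs one product with $S$ and $O(N)$ arithmetic operations and square roots.

For the analysis, suppose that a vector $U\ge0$ satisfies

$$|\langle x,Fx\rangle|\le(1-\mu)\langle x,(e+U)\circ x\rangle\quad\text{for all }x, \tag{13}$$

and put $\eta=\|U\|_3$. In Section 3, $U$ will measure the overshoot of $w$. The algorithm does not know $U$, and individual components of $U$ may be large. We first give an approximate comparison principle.

**Lemma 1.** *If (13) holds, then for all $g,h>-e$,*

$$\|(g-h)_+\|_3\le2\eta+\big(2\|(G(g)-G(h))_+\|_{3/2}\big)^{1/2}.$$

*Proof.* Let $x=(g-h)_+$. Since $F\ge0$, (13) and Hölder's inequality give

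$$\langle x,F(g-h)\rangle\le\langle x,Fx\rangle\le\|x\|_2^2+\eta\|x\|_3^2.$$

Together with (10), this yields

$$\tfrac12\|x\|_3^3-\eta\|x\|_3^2\le\langle x,G(g)-G(h)\rangle\le\|x\|_3\,\|(G(g)-G(h))_+\|_{3/2}.$$

If $x\ne0$, divide by $\|x\|_3$ and solve the quadratic inequality. ∎

The next theorem shows that the effect of $U$ on the iteration is bounded independently of $\mu$ and of the number of steps.

**Theorem 2.** *Assume (13), and let $\rho\ge\max\{\|h^\circ\|_3,2\mu\}$. Then the output of Algorithm 2.1 satisfies*

$$\|h-h^\circ\|_3\le2^{-j}\rho+40\eta.$$

*Proof.* Consider one cycle. Let $X_k,Y_k,Z_k$ be the vectors $x^{(k)},y^{(k)},z^{(k)}$ minus $h^\circ$, and put

$$\zeta_k=\|Z_k\|_3,\qquad \Lambda_k=\frac{k(k+1)}2,\qquad \Theta(x)=\mu\|x\|_2^2+\tfrac12\|x\|_3^3.$$

Let $H=(1-\mu)\operatorname{diag}(e+U)-F$ and $\|x\|_H^2=\langle x,Hx\rangle$. By (13),

$$0\le\|x\|_H^2\le2\|x\|_2^2+2\eta\|x\|_3^2. \tag{14}$$

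Subtracting $G(h^\circ)=0$ from the equation for $z^{(k)}$ gives

$$4(Z_k-Z_{k-1})+k\big(\mu Z_k+\chi(z^{(k)})-\chi(h^\circ)\big)+kHY_k=k(1-\mu)U\circ Y_k.$$

Take the inner product with $Z_k$ and use (10). We obtain

$$2\|Z_k\|_2^2-2\|Z_{k-1}\|_2^2+2\|Z_k-Z_{k-1}\|_2^2+k\Theta(Z_k)+k\langle HY_k,Z_k\rangle\le k\eta\|Y_k\|_3\zeta_k. \tag{15}$$

Since $kZ_k=\Lambda_kX_k-\Lambda_{k-1}X_{k-1}$, polarization gives

$$\begin{aligned}2k\langle HY_k,Z_k\rangle={}&\Lambda_k\|X_k\|_H^2-\Lambda_{k-1}\|X_{k-1}\|_H^2+k\|Y_k\|_H^2\\&+\Lambda_{k-1}\|X_{k-1}-Y_k\|_H^2-\Lambda_k\|X_k-Y_k\|_H^2.\end{aligned}$$

Moreover, $X_k-Y_k=2(Z_k-Z_{k-1})/(k+1)$. Hence (14) implies

$$\Lambda_k\|X_k-Y_k\|_H^2\le4\|Z_k-Z_{k-1}\|_2^2+4\eta(\zeta_k+\zeta_{k-1})^2.$$

Insert these two relations in (15) and sum over $1\le k\le k_0$. As $\Lambda_0=0$, we get

$$\sum_kk\,\Theta(Z_k)\le2\|Z_0\|_2^2+\eta\sum_k\big(k\|Y_k\|_3\zeta_k+2(\zeta_k+\zeta_{k-1})^2\big). \tag{16}$$

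We now absorb the last sum into the left side. The weighted Hardy inequality [8, 11] states that, for $\beta_k>0$ and $\zeta_k\ge0$,

$$\sum_k\beta_k\Big(\frac{\beta_1\zeta_1+\dots+\beta_k\zeta_k}{\beta_1+\dots+\beta_k}\Big)^2\le4\sum_k\beta_k\zeta_k^2.$$

Put $W=\sum_{k=1}^{k_0}k\zeta_k^2$. Since $X_k=\Lambda_k^{-1}\sum_{i=1}^k iZ_i$, the choice $\beta_k=k$ gives $\sum_kk\|X_k\|_3^2\le4W$. We have $Y_1=Z_0$. For $k\ge2$, the vector $Y_k$ is a convex combination of $X_{k-1}$ and $Z_{k-1}$, and $k\le2(k-1)$. Therefore

$$\sum_kk\|Y_k\|_3^2\le\zeta_0^2+10W.$$

The last sum in (16) is thus at most

$$\tfrac12(\zeta_0^2+11W)+4\zeta_0^2+8W\le5\zeta_0^2+14W.$$

For $\zeta\ge0$, elementary maximization gives

$$5\eta\zeta^2\le\zeta^3+19\eta^3,\qquad 14\eta\zeta^2\le\tfrac14\zeta^3+6505\eta^3.$$

Hence (16) yields

$$\tfrac12\sum_kk\,\Theta(Z_k)\le2\|Z_0\|_2^2+\zeta_0^3+7000\Lambda_{k_0}\eta^3\le\frac2\mu\Theta(Z_0)+7000\Lambda_{k_0}\eta^3.$$

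The function $\Theta$ is convex and $\Lambda_{k_0}\ge8/\mu$, so

$$\Theta(X_{k_0})\le\tfrac12\Theta(Z_0)+14000\eta^3.$$

In the first cycle, $\Theta(Z_0)=\Theta(h^\circ)\le\rho^3$. After $3j+1$ cycles we therefore have

$$\|h-h^\circ\|_3^3\le2\Theta(h-h^\circ)\le2^{-3j}\rho^3+56000\eta^3.$$

The assertion follows because $56000<40^3$. ∎

## 3. Continuation to the critical case

Throughout this section the equation belongs to $\mathcal C_\tau$. We shall use a standard monotonicity fact. If $y>0$ and $e/y+Sy\le\zeta e$, then induction shows that

$$w^{(k+1)}=e/(\zeta e-Sw^{(k)}),\qquad w^{(0)}=0, \tag{17}$$

is well defined, nondecreasing and bounded by $y$. Its limit is the minimal positive solution of $e/w+Sw=\zeta e$, and this solution is at most $y$.

If $z>0$ solves (3) with $S$ replaced by $S/a^2$, then $R(z/a)=0$. Thus $R(w)=te$ has a minimal positive solution $w(t)$ for every $t\ge0$. It is nonincreasing in $t$, and

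$$w(t)\ge e/(1+t),\qquad w^*=w(1-a),\qquad \tau/2\le1-a\le\tau.$$

We write $F_t$ for $F_{w(t)}$.

**Lemma 3.** *The path $w(t)$ has the following properties.*

(i) *There are probability measures $\nu_i$ on $[0,2]$ such that $w_i(t)=\int(t+\lambda)^{-1}\,d\nu_i(\lambda)$ for $t>0$.*

(ii) *For $t\ge0$, $\|F_t\|_2\le1-\sqrt{t/(1+t)}$.*

(iii) *For $0\le s\le t$, $\|e-w(t)/w(s)\|_3\le2\sqrt{t-s}$.*

*Proof.* (i) Regard the iterates (17), for $k\ge1$, as functions of a complex variable $\zeta$. By induction, each component is a real odd rational function, has negative imaginary part in the upper half-plane, and is asymptotic to $1/\zeta$ at infinity. Such a function has only simple real poles, with positive residues summing to one.

There is no pole in $[a,\infty)$, where the iterates are bounded by $w(0)$. By oddness there is none in $(-\infty,-a]$. With $\zeta=a+t$, each iterate therefore has the stated representation. Passing to a weakly convergent subsequence of the measures proves (i).

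(ii) Let $t>0$, $\theta=t/(1+t)$ and $\xi=w(0)/w(t)-e\ge0$. Identity (9) gives

$$\xi/(e+\xi)-F_t\xi=tw(t)\ge\theta e.$$

In particular $\xi>0$, and

$$\frac{(F_t\xi)_i}{\xi_i}\le\frac1{1+\xi_i}-\frac\theta{\xi_i}\le(1-\sqrt\theta)^2.$$

The last step is the Cauchy–Schwarz inequality $(1+\xi_i)\big((1-\sqrt\theta)^2+\theta/\xi_i\big)\ge1$. So the spectral radius of the nonnegative matrix $F_t$ is at most $1-\sqrt\theta$. It equals the norm because $F_t$ is self-adjoint.

As $t\downarrow0$, the vectors $w(t)$ increase to a solution of $R=0$ that is at most $w(0)$, and hence equals $w(0)$. This proves the case $t=0$.

(iii) Put $d=e-w(t)/w(s)$, so that $0\le d<e$. By (9),

$$d/(e-d)-F_sd=(t-s)w(s).$$

Taking the inner product with $d$ and using (ii), we obtain $\|d\|_3^3\le(t-s)\|w(s)\|_2\|d\|_3$. Finally, $(a+s)w(s)=e+F_se$ gives $\|w(s)\|_2\le2/a\le4$. ∎

We next construct a lower barrier that makes a fixed amount of progress along the path despite the penalty.

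**Lemma 4.** *For each $t>0$ there is a vector $p$ with $0\le p\le e$ such that*

$$w(32t/33)\le w(t)\circ(e+p),$$

$$w(t)\circ\Big(R\big(w(t)\circ(e+p)\big)-\tfrac{15}{16}te\Big)\ge8p^2.$$

*Proof.* By Lemma 3(i), for $|\beta|<1$,

$$h(\beta):=\frac{w((1-\beta)t)}{w(t)}-e=\sum_{j\ge1}\beta^jp^{(j)},\qquad p^{(j)}_i=\frac1{w_i(t)}\int\frac{t^j\,d\nu_i(\lambda)}{(t+\lambda)^{j+1}}.$$

Clearly $e\ge p^{(1)}\ge p^{(2)}\ge\dots\ge0$. By (9), $h=h(\beta)$ satisfies $h/(e+h)-F_th=\beta tw(t)$. Comparing coefficients gives

$$(I-F_t)p^{(1)}=tw(t),\qquad (I-F_t)p^{(2)}=(p^{(1)})^2.$$

Set $p=p^{(1)}/16-p^{(2)}/32$. Then

$$0\le h(1/33)\le p^{(1)}/32\le p\le p^{(1)}/16,$$

which proves the first assertion. Using (9) once more,

$$w(t)\circ R\big(w(t)\circ(e+p)\big)\ge tw(t)-(I-F_t)p=\tfrac{15}{16}tw(t)+\tfrac1{32}(p^{(1)})^2.$$

The last term is at least $8p^2$. ∎

The complete method is as follows.

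**Algorithm 3.1.** The inputs are $\tau$ and $\varepsilon\in(0,1]$.

1. Set $t_*=1-a+\varepsilon^2/16$ and $J=\lceil\log_2(16\sqrt{t_*}/\varepsilon)\rceil$. Let $M$ be the least integer with $(33/32)^Mt_*\ge16$. Put $t_m=(33/32)^{M-m}t_*$ and $w^{(0)}=e/t_0$.
2. For $m=0,\dots,M$, compute $h$ by Algorithm 2.1 with
$$w=w^{(m)},\qquad \mu=\frac{\sqrt{t_m}}5,\qquad j=J+10(M-m),\qquad s=\begin{cases}15t_m/16,&m<M,\\ t_M,&m=M.\end{cases}$$
Set $w^{(m+1)}=w^{(m)}\circ(e+\hat h)$, where $\hat h=\min(h_+,e)$ if $m<M$, and $\hat h=\min(h,0)$ if $m=M$.
3. Return $w^{(M+1)}$.

This is a componentwise computation. It uses neither inner products nor the weights $\pi$.

**Theorem 5.** *Let $0\le\tau\le1/4$ and $0<\varepsilon\le1$. For every equation in $\mathcal C_\tau$, Algorithm 3.1 returns a positive vector with error at most $\varepsilon$. It uses*

$$O\big((\tau+\varepsilon^2)^{-1/4}\log(2+\tau/\varepsilon^2)\big)$$

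*products with $S$, each accompanied by $O(N)$ arithmetic operations and square roots.*

*Proof.* We measure how far $w^{(m)}$ is from satisfying $w(t_m)\le w^{(m)}\le w(15t_m/16)$. For $m\le M$, put

$$L_m=\Big(\frac{w(t_m)}{w^{(m)}}-e\Big)_+,\qquad U_m=\Big(\Big(\frac{w^{(m)}}{w(15t_m/16)}\Big)^2-e\Big)_+,$$

and $V_m=\|L_m\|_3+\|U_m\|_3$. Also put $V_{M+1}=\|w^{(M+1)}/w(t_*)-e\|_3$.

We have $16\le t_0\le16.5$. Lemma 3(i) gives $w(t_0)\le e/t_0$, while $w(15t_0/16)\ge e/(1+15t_0/16)\ge e/t_0$. Hence $V_0=0$. We shall prove that

$$V_{m+1}\le2^8V_m+4\cdot2^{-J-10(M-m)}\sqrt{t_m},\qquad 0\le m\le M. \tag{18}$$

Fix $m$. We omit it from $w^{(m)},t_m,L_m,U_m,V_m$, and put $t'=15t/16$. Since $t\le16.5$, we have $\mu\le1$, and Lemma 3(ii) gives $\|F_{t'}\|_2\le1-\mu$. With $r=w/w(t')$, we have $F_w=\operatorname{diag}(r)F_{t'}\operatorname{diag}(r)$ and $r^2\le e+U$. Thus (13) holds.

*Step 1: barriers for the correction.* Take $p$ from Lemma 4 if $m<M$, and $p=0$ if $m=M$. Define

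$$\underline h=\frac{w(t)\circ(e+p)}w-e,\qquad \overline h=\frac{w(s)}w-e.$$

By (12), $G(\overline h)=\phi(\overline h)\ge0$. For the lower barrier, note that $w\ge w(t)/(e+L)$ and hence $\underline h\le p+2L$. Equation (12) and Lemma 4 give

$$G(\underline h)\le4p^2+16L^2-\frac{8p^2}{e+L}\le20L^2.$$

The first inequality also holds for $m=M$, since then $R(w(t))=se$. For the second, treat components with $L_i\le1$ and $L_i>1$ separately.

Put $\underline x=(\underline h-h^\circ)_+$ and $\overline x=(h^\circ-\overline h)_+$. Lemma 1 now yields

$$\|\underline x\|_3\le7V,\qquad \|\overline x\|_3\le2V. \tag{19}$$

*Step 2: the error of the inner iteration.* Let $\xi=w(t')/w(t)-e\ge0$. Lemma 3(i) gives $w(t')\le\frac{16}{15}w(t)$, and Lemma 3(iii) then gives $\|\xi\|_3\le\sqrt t$. Moreover,

$$\overline h\le(e+L)\circ(e+\xi)-e\le\xi+2L,\qquad \underline h\ge\frac e{(e+\xi)\circ(e+U)}-e\ge-\xi-U.$$

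Together with (19), these bounds imply $\|h^\circ\|_3\le\sqrt t+11V$. Let $g=|h-h^\circ|$. Theorem 2 with $\rho=\sqrt t+11V$ gives

$$\|g\|_3\le2^{-j}\sqrt t+51V. \tag{20}$$

*Step 3: the update for $m<M$.* By Lemma 4,

$$L_{m+1}\le\big((e+\underline h)/(e+\hat h)-e\big)_+.$$

In a component with $h_i\le1$, the right side is at most $(\underline h_i-h_i)_+$. In a component with $h_i>1$, it is at most $L_i$, because $\hat h_i=1$ and $1+\underline h_i\le2(1+L_i)$. Hence

$$L_{m+1}\le L+\underline x+g.$$

Since $w(15t_{m+1}/16)\ge w(t')$, we also have $U_{m+1}\le(r^2\circ(e+\hat h)^2-e)_+$, where $r=e/(e+\overline h)$. There are two cases.

- If $r_i\le1$, then $\overline h_i\ge0$. So $r_i(1+\hat h_i)-1=r_i(\hat h_i-\overline h_i)\le(h_i-\overline h_i)_+$, while $r_i(1+\hat h_i)+1\le3$.
- If $r_i>1$, then $\overline h_i<0$. So $\hat h_i\le(h_i-\overline h_i)_+$, while $r_i^2(1+\hat h_i)^2-1\le4U_i+3\hat h_i$.

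In both cases,

$$U_{m+1}\le4U+3\overline x+3g.$$

By (19) and (20), $V_{m+1}\le221V+4\cdot2^{-j}\sqrt t$. This proves (18) for $m<M$.

*Step 4: the last update.* For $m=M$ we have $\underline h=\overline h=w(t)/w-e$, and

$$\frac{w^{(M+1)}}{w(t)}-e=\frac w{w(t)}\circ(\hat h-\overline h).$$

Here $w/w(t)\le2(e+U)$ and $|\hat h-\overline h|\le g+\underline x+\overline x+L$. In components with $U_i>0$, both $\hat h_i$ and $\overline h_i$ lie in $(-1,0]$, so their difference is at most one in modulus. Therefore

$$\big|w^{(M+1)}/w(t)-e\big|\le2(g+\underline x+\overline x+L+U).$$

This gives $V_{M+1}\le122V+2\cdot2^{-j}\sqrt t$ and completes the proof of (18).

*Step 5: error and cost.* Since $\sqrt{t_m}\le2^{M-m}\sqrt{t_*}$, iterating (18) gives

$$V_{M+1}\le4\cdot2^{-J}\sqrt{t_*}\sum_{i\ge0}2^{8i-10i+i}\le\varepsilon/2.$$

We have $w(t_*)\le w^*$, and Lemma 3(iii) gives $\operatorname{err}(w(t_*))\le\varepsilon/2$. Hence $\operatorname{err}(w^{(M+1)})\le\varepsilon$.

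Stage $m$ uses $1+(3j+1)k_0$ products, with $k_0\le12t_m^{-1/4}$. The total is at most

$$12t_*^{-1/4}\sum_{i\ge0}(30i+3J+2)(32/33)^{i/4}=O(Jt_*^{-1/4}).$$

Finally, $(\tau+\varepsilon^2)/16\le t_*\le\tau+\varepsilon^2$ and $2\le J=O(\log(2+\tau/\varepsilon^2))$. ∎

**Corollary 6.** *For NARE (1), let $\tau=\min\{1-c,1/4\}$ and $\bar q=q/(e^Tq)$. For $0<\varepsilon\le1$, a matrix $X$ with*

$$\Big(\sum_{i,j}\bar q_i\bar q_j\,|X_{ij}/X^*_{ij}-1|^3\Big)^{1/3}\le5\varepsilon$$

*can be computed in $O\big(n^2(\tau+\varepsilon^2)^{-1/4}\log(2+\tau/\varepsilon^2)\big)$ arithmetic operations and square roots, uniformly in $\alpha$ and the quadrature rule.*

*Proof.* Form $X=T\circ(uv^T)$ from the output of Algorithm 3.1. In the $\ell^3$ norm with weights $\bar q$, each of $u$ and $v$ has relative error at most $2^{1/3}\varepsilon$. The error of $X$ is therefore at most $2^{4/3}\varepsilon+2^{2/3}\varepsilon^2\le5\varepsilon$. ∎

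**Remark.** Running Algorithm 3.1 with tolerance $\varepsilon(\min_i\pi_i)^{1/3}$ bounds the relative error of every component by $\varepsilon$. The cost then depends on the smallest weight. For $\tau>0$ it is $O\big(\tau^{-1/4}\log(2/(\varepsilon\min_i\pi_i))\big)$ products.

## 4. Worst-case examples

We now show that these orders cannot be improved. Take a bipartite graph of maximum degree $\Delta$ whose two colour classes have equal size. Give all vertices the same weight, and let $S$ be $(1-\tau)/(4\Delta)$ times the adjacency matrix. The resulting equation has the form (2) with a nonnegative $T$. It belongs to $\mathcal C_\tau$, because $y=2e$ satisfies $e/y+Sy/(1-\tau)\le e$.

On every $\Delta$-regular connected component, the iterates (5) are constant vectors. So on such a component $w^*$ equals

$$\bar w=2/(1+\sqrt\tau),$$

the smaller root of $1/\bar w+(1-\tau)\bar w/4=1$. Call a vertex *$k$-interior* if all vertices at distance less than $k$ from it have degree $\Delta$.

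**Lemma 7.** (i) *A componentwise computation with $k$ products gives the same output at all $k$-interior vertices of the same colour.*

(ii) *Let $\sqrt\tau\le\varrho\le3/2$. Suppose that $0\le d\le\varrho e/4$ and*

$$\frac1\Delta\Big(\Delta-\deg i+\sum_{j\sim i}d_j\Big)\ge(1+6\varrho)d_i\quad\text{for all }i. \tag{21}$$

*Then $w^*\le\bar w(e-d)$.*

*Proof.* (i) We show by induction on $j$ that the first $j$ products agree at all $j$-interior vertices of the same colour. For $j=0$ there is nothing to prove. For $j\ge1$, a $j$-interior vertex has $\Delta$ neighbours, all $(j-1)$-interior and of the other colour. By the induction hypothesis and (6), $x^{(j)}$ has a common value on all such vertices. This proves the claim for $Sx^{(j)}$, and (i) follows from (6).

(ii) Let $y=\bar w(e-d)$, and denote the left side of (21) by $m_i$. Then

$$\bar w\Big(\frac1{y_i}+(Sy)_i-1\Big)=\frac{d_i}{1-d_i}-\frac{1-\sqrt\tau}{1+\sqrt\tau}\,m_i.$$

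This is nonpositive, because

$$\frac{1+\sqrt\tau}{(1-\sqrt\tau)(1-d_i)}\le(1+4\sqrt\tau)(1+\varrho/2)\le1+6\varrho.$$

The monotonicity fact for (17) gives $w^*\le y$. ∎

The left side of (21) is the average of $d$ over the neighbours of $i$, with each missing neighbour counted as $1$.

**Theorem 8.** *Let $k\ge1$, $0\le\tau\le1/4$ and $c_0=\exp(-36)/16$.*

(i) *There is an equation in $\mathcal C_\tau$ for which the output $x$ of every componentwise computation with $k$ products satisfies*

$$\|x/w^*-e\|_1\ge c_0(\sqrt\tau+k^{-2})\exp(-36k\tau^{1/4}).$$

(ii) *There is an equation in $\mathcal C_\tau$ for which every such output with $x\le w^*$ satisfies*

$$\|x/w^*-e\|_1\ge c_0(\sqrt\tau+k^{-1})\exp(-36k\tau^{1/2}).$$

*Proof.* (i) Take the disjoint union of a cycle and a path, each with $4k$ vertices. Let $\varrho=\sqrt\tau+k^{-2}$. Put $d=0$ on the cycle, and

$$d_i=\frac\varrho4\exp(-4i\sqrt\varrho),\qquad i=1,\dots,4k,$$

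along the path. Condition (21) holds because $\cosh(4\sqrt\varrho)\ge1+8\varrho$.

The path vertices $k+1,\dots,3k$ are $k$-interior. Pair each with a different cycle vertex of the same colour. By Lemma 7, the outputs in a pair agree, while the exact values differ by at least $\bar wd_i$. Both exact values are at most $\bar w$, so the two relative errors sum to at least $d_i\ge d_{3k}$.

There are $2k$ pairs among $8k$ vertices. The mean error is therefore at least

$$\frac{d_{3k}}4\ge\frac\varrho{16}\exp(-12-12k\tau^{1/4}).$$

(ii) Take the ball of radius $k$ in the infinite $3$-regular tree. Use two copies, with roots of opposite colours. Add enough copies of the complete bipartite graph $K_{3,3}$ that they contain at least half of all vertices.

Let $\varrho=\sqrt\tau+k^{-1}$ and $\theta=18\varrho$. Put $d=0$ on the copies of $K_{3,3}$, and

$$d_i=\frac\varrho4\exp(-\theta(k+1-l))$$

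at tree vertices of depth $l$. Condition (21) holds because

$$\exp\theta\ge\tfrac23\exp\theta+\tfrac13\exp(-\theta)\ge1+\theta/3=1+6\varrho.$$

The roots and all vertices of the copies of $K_{3,3}$ are $k$-interior. If $x\le w^*$, Lemma 7 shows that the output on every copy of $K_{3,3}$ is at most $\bar w(1-d_{\rm root})$. The exact value there is $\bar w$. Hence the mean error is at least

$$\frac{d_{\rm root}}2\ge\frac\varrho8\exp(-36-36k\sqrt\tau).\qquad∎$$

**Theorem 9.** *Relations (7) and (8) hold for $0<\varepsilon\le1$ and $0\le\tau\le1/4$. Algorithm 3.1 attains the order in (7). The NBJ iteration, and the NBGS iteration for equations of the form (2), attain the order in (8).*

*Proof.* We treat the two lower bounds together, with $\nu=2$ for (7) and $\nu=1$ for (8). If $k$ products suffice, then Theorem 8 and $\|\cdot\|_1\le\|\cdot\|_3$ give

$$\varepsilon\ge c_0(\sqrt\tau+k^{-\nu})\exp(-36\kappa),\qquad \kappa=k\tau^{1/(2\nu)}.$$

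Put $y=\tau/\varepsilon^2$. If $\kappa\le1$, then $\varepsilon^{-1/\nu}=O(k)$, and so

$$(\tau+\varepsilon^2)^{-1/(2\nu)}\log(2+y)=\varepsilon^{-1/\nu}(1+y)^{-1/(2\nu)}\log(2+y)=O(k).$$

If $\kappa>1$, then $y\le c_0^{-2}\exp(72\kappa)$, so $\log(2+y)=O(\kappa)$. The same quantity is then $O(\tau^{-1/(2\nu)}\kappa)=O(k)$. This proves both lower bounds.

The upper bound in (7) is Theorem 5. For (8), consider iteration (5), and put $d^{(k)}=e-w^{(k)}/w^*$ and $\sigma_k=\|d^{(k)}\|_2$. The vectors $d^{(k)}$ are nonnegative and nonincreasing, and

$$\frac{d^{(k+1)}}{e-d^{(k+1)}}=F_{w^*}d^{(k)},\qquad \|F_{w^*}\|_2\le1-\frac{\sqrt\tau}2,$$

the last bound by Lemma 3(ii). For $0\le d<e$,

$$\Big\|\frac d{e-d}\Big\|_2^2=\sum_{j\ge2}(j-1)\|d\|_j^j.$$

Using $\|d\|_j\ge\|d\|_2$ in this series, or keeping only its first two terms, we obtain respectively

$$\frac{\sigma_{k+1}}{1-\sigma_{k+1}}\le\sigma_k,\qquad \sigma_{k+1}^2+2\|d^{(k+1)}\|_3^3\le\exp(-\sqrt\tau)\,\sigma_k^2.$$

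The first inequality and $\sigma_0=1$ give $\sigma_k\le1/(k+1)$. The second then gives $\sigma_{2k}^2\le k^{-2}\exp(-k\sqrt\tau)$. Summing the second inequality over the next $k$ steps gives $2k\|d^{(3k)}\|_3^3\le\sigma_{2k}^2$. Hence

$$\operatorname{err}(w^{(3k)})\le k^{-1}\exp(-k\sqrt\tau/3).$$

If $\tau\le\varepsilon^2$, take $k=\lceil1/\varepsilon\rceil$. Otherwise take $k=\lceil3\tau^{-1/2}\log(2+\tau/\varepsilon^2)\rceil$. In either case the error is at most $\varepsilon$, which proves the upper bound in (8).

By induction, each NBGS iterate lies between the corresponding NBJ iterate and $w^*$. A sweep uses two products, so NBGS has the same order. ∎

## 5. Conclusion

We have determined the worst-case number of matrix–vector products that componentwise methods need for the symmetrizable equation (3), in weighted mean relative error, uniformly in the dimension and in the margin $\tau$. The classical splitting iterations have optimal order among methods that approximate from below. Allowing overshoot improves the error on $\mathcal C_0$ from order $k^{-1}$ to order $k^{-2}$ at the same order of cost per step, and no further improvement is possible in this model.

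The lower bounds do not apply to methods that factorize matrices, probe them with index-dependent or random vectors, or exploit the Cauchy structure of (1). The parameters of Algorithm 3.1 were chosen to keep the proof short, and the constant obtained in Theorem 5 is of order $10^7$. We have made no numerical tests and do not claim that these parameters are competitive in practice.
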